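# PAC Top-k Identification under SST with a Few Misplaced Items

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of the top $k$ of $n$ items from actively chosen pairwise comparisons under strong stochastic transitivity (SST). Agarwal, Khanna and Patil (2022) showed that a PAC solution costs $\tilde\Theta(nk)$ comparisons, about $k$ times more than in the noisy comparison model. We ask how much of this cost remains if the output need only be fewer than $t$ swaps away from a PAC solution.

We answer this question up to logarithmic factors, for every number of adaptive rounds and every $t$ up to a constant fraction of $k$. With three or more rounds the query complexity is $\tilde\Theta(n+nk/t^2)$, so forgiving $\sqrt k$ items removes the entire factor $k$. With one round it is $\tilde\Theta(n^2/t)$, and with two rounds it is
$$\tilde\Theta\Big(\min\Big\{n+\frac{n^2}{t^2},\ \frac{n^{4/3}}{t^{2/3}}+n\sqrt{\frac kt}+\frac{nk}{t^{3/2}}\Big\}\Big).$$
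Under medium stochastic transitivity, in contrast, $\Omega(nk)$ comparisons remain necessary even when a small constant fraction of the output may be wrong.

## 1 INTRODUCTION

Shortlisting the best $k$ of $n$ candidates from noisy comparisons is a basic task in crowdsourcing, peer grading and recommendation. Both the comparisons and the rounds in which they are collected are expensive. On the other hand, a long shortlist is often just as useful when a handful of its entries are wrong.

We work in the SST model. Item $i$ beats item $j$ with probability $P_{ij}=1-P_{ji}$, independently across comparisons. There is an unknown strict order $\succ$ such that $P_{ij}\ge 1/2$ when $i\succ j$, and $P_{hj}\ge\max\{P_{hi},P_{ij}\}$ when $h\succ i\succ j$. With $P_{ii}=1/2$, this is equivalent to
$$P_{ij}\ge P_{i'j'}\quad\text{whenever } i\succeq i' \text{ and } j'\succeq j. \tag{1}$$
Fix $\epsilon\in(0,1/2]$. A *violation* of a set $S$ is a pair $j\notin S$, $i\in S$ with $P_{ji}\ge1/2+\epsilon$. A set of $k$ items without violations is *$(\epsilon,k)$-optimal*, and PAC top-$k$ identification asks for such a set.

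Agarwal et al. (2022) proved that this takes $\tilde\Theta(nk)$ comparisons and that three rounds suffice. Their hard instance contains a single pair with a noticeable margin. On that instance, every set of $k$ items is at most one swap away from a valid answer. This suggests the following relaxation.

**Definition 1 ($t$-approximate PAC top-$k$ identification).** For $|S|=k$, let $\mathrm{err}(S)$ be the minimum of $|S\setminus S^*|$ over $(\epsilon,k)$-optimal sets $S^*$. Given integers $1\le t\le k\le n/2$ and $\delta\in(0,1/3]$, the problem is to output $S$ with $\mathrm{err}(S)<t$ with probability at least $1-\delta$.

The case $t=1$ is the original problem. Our question is the following.

> *How many misplaced items must be forgiven before SST becomes as cheap as the noisy comparison model, and how does the answer depend on the number of rounds?*

Query complexity means the worst-case number of comparisons, and $\tilde O$ hides powers of $\log(n/\delta)$. Write
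$$Q_2=\min\Big\{n+\frac{n^2}{t^2},\ \frac{n^{4/3}}{t^{2/3}}+n\sqrt{\frac kt}+\frac{nk}{t^{3/2}}\Big\}.$$

**Table 1: Overview of Results.** Here $\epsilon$ and $\delta$ are fixed, and the lower bounds assume $t\le ck$ for an absolute constant $c>0$.

| Rounds | Known for $t=1$ | Upper bound | Lower bound [Theorem 1] |
|---|---|---|---|
| 1 | $\tilde\Theta(n^2)$ | $\tilde O(n^2/t)$ [Theorem 2] | $\Omega(n^2/t)$ |
| 2 | $\tilde\Theta(n^{4/3}+nk)$ | $\tilde O(Q_2)$ [Theorem 2] | $\Omega(Q_2)$ |
| 3 or more | $\tilde\Theta(nk)$ | $\tilde O(n+nk/t^2)$ [Theorem 3] | $\Omega(n+nk/t^2)$ |

### 1.1 Summary of Key Contributions (Table 1)

1. **A quadratic saving in 3 rounds.** Allowing $t$ misplaced items divides the $nk$ term by $t^2$. Further rounds save at most logarithmic factors.
2. **The 1- and 2-round complexities.** For $t=1$ and $k\ge n^{1/3}$, two rounds are as good as any number, up to logarithms. This fails once mistakes are allowed. For $k=n^{2/3}$ and $t=n^{1/3}$, one, two and three rounds cost about $n^{5/3}$, $n^{7/6}$ and $n$.
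3. **A consequence for total orders.** With noiseless or noisy comparisons, the 2-round complexity is $\tilde\Theta(n+n^{4/3}/t^{2/3})$ (Corollary 1). This closes a polynomial gap in the bounds of Braverman et al. (2016).
4. **A separation from MST.** Under medium stochastic transitivity (MST), $\Omega(nk)$ comparisons are needed for all $t\le ck$ (Theorem 4).

### 1.2 Overview of Challenges and Key Ideas

The exponent 2 has a combinatorial source. A *$t$-block* of $S$ consists of $t$ items outside $S$ and $t$ items inside $S$ such that all $t^2$ pairs between them are violations.

**Lemma 1.** *Under SST, $\mathrm{err}(S)\ge t$ if and only if $S$ has a $t$-block.*

Hence about $nk/t^2$ random pairs suffice to detect a bad set. The difficulty is to construct a good set at that price, and in few rounds.

**Lower bounds.** We plant about $t$ strong items and $tm/k$ weak items in a group of $m$ otherwise tied items. Finding one strong–weak pair takes about $mk/t^2$ queries inside the group. If none is found before the last round, that round must classify the items individually, which takes about $mk/t$ queries. Hiding the group inside a total order makes many queries miss it. Three choices of parameters give the terms of $Q_2$.

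**The 3-round algorithm.** We run Quickselect with three-way splits into clear winners, clear losers, and items roughly tied with the pivot. It gets stuck when position $k$ falls among the ties. Two items tied with the pivot may be far from tied with each other, so we cannot finish arbitrarily. Testing $k$ candidates against a random $1/t$ fraction of the items would work, but costs $nk/t$.

To gain the second factor $t$, we test only a $1/t$ fraction of the candidates. From the outcomes we choose one *proxy*, a tester that does almost as well against each sampled candidate as every other tester. SST guarantees that a proxy exists. It need not be the best tester, but it wrongly passes fewer than $t$ candidates.

To save rounds, we simulate Quickselect on random samples in the first round. This produces a short list that contains all the pivots we will need.

**The 2-round algorithm.** Now the proxy must be chosen after a single round. This is affordable when $t$ is large or when Quickselect gets stuck on a large set. Otherwise we test the candidates directly, after using the first round to locate all items coarsely and the testers $t$ times more precisely.

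### 1.3 Related Work

Under SST, PAC top-1 identification takes linearly many comparisons (Falahatgar et al., 2017), and this extends to MST (Falahatgar et al., 2018). With an additional stochastic triangle inequality, top-$k$ takes $\Theta(n\log k)$ comparisons (Ren et al., 2020).

The closest work is Agarwal et al. (2022). We use their winner sets and their idea of testing a random pool of candidates. Our planted instance generalizes their single hidden pair, a device that Falahatgar et al. (2017) also used for ranking. Agarwal et al. ask whether SST can be weakened to MST. Theorem 4 shows that it cannot be for the approximate problem, but does not address their question about the exact one.

Braverman et al. (2016) studied the trade-off between mistakes, comparisons and rounds for total orders. With $dn$ comparisons and $k=n/2$, they obtain $\Theta(n/d)$ mistakes in one round. For two noiseless rounds they achieve $\tilde O(\sqrt n)$ mistakes with $\tilde O(n)$ comparisons, and prove a lower bound of $\Omega(\sqrt n/d^{5/2})$. Corollary 1 shows that the correct order is $\sqrt n/d^{3/2}$, up to logarithms.

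Our procedure LOCATE adapts their one-round simulation of recursive selection to the three-way form of Quickselect (Hoare, 1961). Our 2-round lower bound also builds on their use of items that are not compared within a window. Comparing finer pivots with only one coarse chunk appears in Braverman et al. (2019). For the exact $n^{4/3}$ bound, see that paper and Alon and Azar (1988).

Shah and Wainwright (2015) and Heckel et al. (2018) allow Hamming error relative to the true top-$k$ set, so their bounds depend on score gaps. Ours need no gap assumption. Work on imprecise or adversarial comparisons (Ajtai et al., 2015; Trevisan, 2023) measures error in the values of items rather than in their number.

## 2 LOWER BOUNDS

**Theorem 1.** *There is an absolute constant $c>0$ such that for $t\le ck$, any algorithm for $t$-approximate PAC top-$k$ identification under SST needs*

*(i) $\Omega(n+nk/t^2)$ comparisons with any number of rounds;*

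*(ii) $\Omega(n^2/t)$ comparisons with one round;*

*(iii) $\Omega(Q_2)$ comparisons with two rounds.*

These bounds hold even if a query returns $P_{ij}$ exactly. The proof is in Appendix B.

## 3 CONSTANT-ROUND ALGORITHMS

**Theorem 2.** *Under SST, $t$-approximate PAC top-$k$ identification can be solved with $\tilde O(\epsilon^{-2}n^2/t)$ comparisons in one round, and with $\tilde O(\epsilon^{-2}Q_2)$ comparisons in two rounds.*

**Theorem 3.** *It can be solved with $\tilde O(\epsilon^{-2}(n+nk/t^2))$ comparisons in three rounds.*

We describe one *trial* of each algorithm. A trial may give up, and does so in particular if it would exceed its budget. The algorithm runs $\lceil\log_2(2/\delta)\rceil$ independent trials in parallel and returns the output of any trial that does not give up.

### 3.1 Building Blocks and a 1-Round Algorithm

Let $L=\lceil C_0\log(n/\delta)\rceil$ for a large constant $C_0$. An event is *overwhelmingly likely* if it fails with probability at most $n^{O(1)}e^{-\Omega(L)}$.

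**Probes.** Put $\Delta(i,j)=8(P_{ij}-1/2)/\epsilon$, so that a violation has $\Delta(j,i)\ge8$. To *probe* a pair is to compare it $\lceil 64L/\epsilon^2\rceil$ times. Let $D(i,j)=-D(j,i)$ be the resulting estimate of $\Delta(i,j)$, with $D(i,i)=0$. Estimates are reused across rounds and trials.

**Random sets.** Each trial draws the following independently.

- A set $F$ containing each item independently with probability $\min\{1,L/t\}$.
- Uniform labels $u_i\in[0,1]$. For $m>0$, let $B_m=\{i:u_i\le32L^2k/m\}$. These sets shrink as $m$ grows.
- For each $d\ge0$, an infinite sequence $\sigma_d$ of independent uniform items. For $m\le n$, let $A_m$ consist of the first $\lceil Ln/m\rceil$ terms of each of $\sigma_0,\dots,\sigma_{L-1}$. Thus $|A_m|=\tilde O(n/m)$.

**The pivot tree.** Nodes are sets of items, and the root is $[n]$. The pivot $a$ of a node $M$ at depth $d$ is the first term of $\sigma_d$ that lies in $M$. The children of $M$ are the nonempty sets among
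$$M^+=\{i\in M:D(i,a)>1\},\qquad M^-=\{i\in M:D(a,i)>1\}.$$
The pivot belongs to neither child, so there are at most $n$ nodes. The set $H(M)$ of items placed ahead of $M$ is defined by
$$H([n])=\emptyset,\qquad H(M^+)=H(M),\qquad H(M^-)=H(M)\cup(M\setminus M^-).$$
The *quota* of $M$ is $k_M=k-|H(M)|$, and $M$ is *active* if $0<k_M<|M|$. The active nodes form a path from the root, whose last node satisfies
$$|M^+|\le k_M\le|M|-|M^-|.\tag{2}$$
Let $M[h]$ be the first active node with fewer than $h$ items, or the last active node if there is no such node.

A *solution* of an active node $M$ is a set $S'\subseteq M$ of size $k_M$ with no $t$-block inside $M$. Every trial seeks a solution $S'$ of some active node and outputs $H(M)\cup S'$. We use two procedures for this. In the second, $R_M=M\cap B_{|M|}$ is the *pool* of $M$.

> **Algorithm 1: SORT$(M)$**, for an active node $M$.
>
> 1. Probe $(F\cap M)\times M$.
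> 2. Order $M$ so that $j$ precedes $i$ whenever $D(f,i)>D(f,j)+2$ for some $f\in F\cap M$.
> 3. Return the first $k_M$ items.

> **Algorithm 2: FILL$(M)$**, for the last active node $M$.
>
> 1. Let $J=F\cap(M\setminus M^+)$. If $J=\emptyset$, accept all of $R_M$. Otherwise use one of two versions.
>    - *Direct.* Probe $J\times R_M$. Accept $i\in R_M$ if $D(j,i)\le3$ for all $j\in J$.
>    - *Proxy.* Suppose $J\times G$ has already been probed, for some $G\supseteq F\cap R_M$. Choose a proxy $b\in J$ with $D(j,i)\le D(b,i)+2$ for all $j\in J$, $i\in G$. Probe $\{b\}\times R_M$. Accept $i\in R_M$ if $D(b,i)\le3$.
> 2. If $M^+$ can be extended to $k_M$ items using accepted items, return such an extension.
> 3. In parallel, run the mirror image of steps 1–2. It reverses all comparisons and extends $M^-$ to $|M|-k_M$ items, whose complement in $M$ is returned.
> 4. If neither attempt succeeds, give up.

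The 1-round algorithm is SORT$([n])$.

Our other algorithms see only part of the tree. A node of depth less than $L$ is *$m$-visible* if its pivot and those of its ancestors all occur within the first $\lceil Ln/m\rceil$ terms of their sequences. By induction on depth, probing $A_m\times A_m$ reveals the positions and pivots of all $m$-visible nodes. Probing $A_m\times X$ as well reveals the intersection of $X$ with each of these nodes and with their children.

**Lemma 2.** *For $1\le h\le n$, there is a one-round procedure LOCATE$(h)$, which probes $A_h\times A_h$ among other pairs, for which the following is overwhelmingly likely.*

- *It makes $\tilde O(n^2/h^2)$ probes.*
- *It lists $O(L)$ nodes, all $h$-visible, including every active node with at least $h$ items.*
- *For each listed $M$, it gives an estimate $\hat m_M\ge h/2$ with $|M|/2\le\hat m_M\le2|M|$.*

Once the listed pivots have been probed against all items, $M[h]$ and $H(M[h])$ are therefore known exactly. So are the children of $M[h]$ if $|M[h]|\ge h$.

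### 3.2 A 2-Round Algorithm

Let $g=\min\{(nt)^{2/3},n\sqrt{t/k}\}$. Use Schedule I if $g<t^2$ or if the first expression in $Q_2$ is the smaller one. Otherwise use Schedule II.

> **Algorithm 3, Schedule I.**
>
> **Round 1.** Run LOCATE$(t)$. Probe $A_t\times F$ and $F\times F$. For each listed node, choose its proxy and its mirror proxy with $G=F$.
>
> **Round 2.** Probe the pivots and proxies of all listed nodes against all items.
>
> If $M=M[t]$ has fewer than $t$ items, take any $k_M$ of them. Otherwise apply proxy FILL$(M)$.

> **Algorithm 3, Schedule II.** Let $h=g/t$.
>
> **Round 1.** Run LOCATE$(h)$. Probe $A_g\times[n]$, $A_h\times F$ and $F\times(F\cap B_{n/\sqrt t})$. Determine $V=M[g]$.
>
> **Round 2, Case 1: $|V|\ge g$.** If $|V|\ge n/\sqrt t$, apply proxy FILL$(V)$ with $G=F\cap B_{n/\sqrt t}$. Otherwise apply direct FILL$(V)$.
>
> **Round 2, Case 2: $|V|<g$.** Probe:
>
> - (a) all listed pivots against all items;
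> - (b) $(F\cap M)\times(V\cap B_{\hat m_M/2})$ for every listed $M$ in the subtree rooted at $V$;
> - (c) $(F\cap M)\times V$ for every child $M$ of a listed node such that $|F\cap M|\le3Lh/t$.
>
> If $|M[h]|<h$, apply SORT$(M[h])$. Otherwise apply direct FILL$(M[h])$.

**Corollary 1.** *Suppose $P_{ij}=1/2+\epsilon$ for all $i\succ j$, with $\epsilon$ and $\delta$ fixed. For $t\le ck$, the 2-round query complexity of finding the top $k$ items with fewer than $t$ mistakes is $\tilde\Theta(n+n^{4/3}/t^{2/3})$.*

### 3.3 A 3-Round Algorithm

> **Algorithm 4.** Let $h=\sqrt{nk/t}$.
>
> **Round 1.** Run LOCATE$(h)$ and probe $A_h\times(F\cap B_{h/4})$. For each listed $M$, determine $G_M=M\cap F\cap B_{\hat m_M/2}$.
>
> **Round 2.** Probe all listed pivots against all items. Probe $F\times G_M$ for every listed $M$.
>
> **Round 3.** Let $M=M[h]$. If $|M|<h$, apply SORT$(M)$. Otherwise apply proxy FILL$(M)$ with $G=G_M$.

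The proofs for this section are in Appendices C–E.

## 4 A LOWER BOUND UNDER MST

MST replaces the maximum in the definition of SST by a minimum. Violations can then be scattered instead of forming blocks, and the saving disappears.

**Theorem 4.** *There is an absolute constant $c>0$ such that for $t\le ck$, any algorithm for $t$-approximate PAC top-$k$ identification under MST needs $\Omega(nk)$ comparisons, with any number of rounds.*

For $k=n/2$ and $t=\sqrt n$, SST thus allows $\tilde O(n)$ comparisons in two rounds, whereas MST requires $\Omega(n^2)$. The proof is in Appendix F.

## 5 CONCLUSION

We determined how the cost of PAC top-$k$ identification under SST falls with the number of misplaced items, for every number of rounds. Our bounds are tight in $n$, $k$ and $t\le ck$ up to logarithms, which we have not optimized. The lower bounds do not capture the factor $\epsilon^{-2}$. A natural next step is to find the corresponding trade-off for a full ranking in which every prefix must be nearly optimal.

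---

# Supplementary Material

## A Concentration and the Block Lemma

We use the standard Chernoff bound. If $Y$ is a sum of independent Bernoulli variables and $s>0$, then
$$\Pr(|Y-\mathbb EY|\ge s)\le2\exp\Big(-\frac{s^2}{2\,\mathbb EY+s}\Big).\tag{3}$$

*Proof of Lemma 1.* After fewer than $t$ swaps, some insider and some outsider of a $t$-block are still in place, so a violation remains.

Conversely, list the outsiders as $j_1\succ j_2\succ\cdots$ and the insiders as $i_1\prec i_2\prec\cdots$. Let $d$ be the largest index for which $(j_d,i_d)$ is a violation, or $0$ if there is none. By (1), the first $d$ items of the two lists form a $d$-block. Swap them.

Consider an outsider–insider pair of the new set. If it is $(j_a,i_b)$ with $a,b>d$, it is not a violation, by (1) and the maximality of $d$. In every other case the outsider ranks below the insider. Hence $\mathrm{err}(S)\le d$, and $\mathrm{err}(S)\ge t$ implies that $S$ has a $t$-block. ∎

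## B Proof of Theorem 1

Let queries return $P_{ij}$ exactly. By Yao's principle, it suffices to consider deterministic algorithms making at most $q$ queries on a random instance. We fix a large integer $C$, and then small constants $\gamma>0$ and $c\le1/(4C^2)$.

**The linear bound.** Give the items independent uniform values $x_i\in[0,1]$, with smaller values better. Let the better item of each pair win with probability $1/2+\epsilon$.

If $q\le n/8$, at least $n/4$ items are neither queried nor output. Given the transcript, their values are independent and uniform. By (3), with probability $1-e^{-\Omega(k)}$, at least $k/16\ge t$ of them have value at most $k/(2n)$, while at most $k$ items do overall. The output then misses $t$ of the top $k$ items. Hence $q>n/8$, which we assume from now on.

**Distribution over instances.** Take an integer $\ell$ and a real $m$ with
$$C^2t\le\ell\le k/4,\qquad4\ell\le m\le n/2.$$
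Place $k-\ell$ fixed items on top. The other $n'\ge n/2$ items follow in increasing order of independent uniform values $x_i\in[0,1]$. Put $\mu=m/n'$ and $M=\{i:x_i\le\mu\}$.

In the *null instance*, pairs inside $M$ have probability $1/2$. In all other pairs the better item wins with probability $1/2+\epsilon$.

In the *planted instance*, each item of $M$ is independently *strong* with probability $\alpha=Ct/m$, *weak* with probability $\beta=Ct/\ell$, and neutral otherwise. Strong items beat weak items with probability $1/2+\epsilon$, and nothing else changes. This satisfies SST once $M$ is reordered with strong items first and weak items last.

Call $x$ *good* if the run on the null instance satisfies the following.

- (G1) $3m/4\le|M|\le2m$.
- (G2) At most $\gamma m\ell/t^2$ pairs inside $M$ are queried before the last round.
- (G3) For some $X\subseteq M$ with $|X|\le\ell/8$, at most $\gamma m\ell/t$ queried pairs inside $M$ have an endpoint outside $X$.

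By (3), condition (G1) holds with probability at least $0.99$.

**Lemma 3.** *For good $x$, the output $S$ on the planted instance has $\mathrm{err}(S)\ge t$ with probability at least $0.9$.*

*Proof.* The pairs in (G2) include a strong–weak pair with probability at most $2\alpha\beta\gamma m\ell/t^2=2C^2\gamma$. If they do not, the two runs make the same queries in every round.

By (G3), the expected number of items of $M\setminus X$ that the null run compares with a strong item is at most $2C\gamma\ell$. For weak items the corresponding bound is $2C\gamma m$. The expected numbers of strong and weak items are at most $2\ell/C$ and $2m/C$. By Markov's inequality, with probability at least $0.95$ the planted run satisfies both of the following:

- At most $\ell/2$ items of $M$ are strong or are compared with a strong item.
- At most $m/4$ items of $M$ are weak or are compared with a weak item.

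Let $U$ be the set of items of $S\cap M$ that are neither strong nor compared with a strong item. Let $U'$ be the set of items of $M\setminus S$ that are neither weak nor compared with a weak item.

Every optimal set has exactly $\ell$ items in $M$. So $\mathrm{err}(S)<t$ implies $3\ell/4\le|S\cap M|\le5\ell/4$. Together with the two bounds above, this gives $|U|\ge\ell/4$ and $|U'|\ge3m/16$.

Now condition only on $x$, the transcript and the set of strong items. This determines $U$. Switching an item of $U$ between weak and neutral changes no answer, so its items are independently weak with probability $\beta/(1-\alpha)\ge\beta$. Since $\beta\ell/4=Ct/4$, the probability that $|U|\ge\ell/4$ but $U$ has fewer than $t$ weak items is $e^{-\Omega(C)}$.

Conditioning instead on the set of weak items, the probability that $|U'|\ge3m/16$ but $U'$ has fewer than $t$ strong items is also $e^{-\Omega(C)}$. Outside these exceptional events, $\mathrm{err}(S)<t$ would imply that $S$ has a $t$-block, contradicting Lemma 1. ∎

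Consequently, a correct algorithm cannot make $x$ good with probability $0.8$ or more.

**Part (i).** Append an empty last round, and take $\ell=\lfloor k/4\rfloor$ and $m=n/2$. If $q\le\gamma m\ell/t^2$, then (G2) and (G3) always hold with $X=\emptyset$. Thus $q=\Omega(nk/t^2)$.

**Part (ii).** Take $\ell=C^2t$ and $m=4\ell$. Condition (G2) is vacuous. The expected number of queries inside $M$ is at most $q\mu^2$. If this is at most $\gamma m\ell/(10t)$, then (G3) holds with probability at least $0.9$. Thus $q=\Omega(n^2/t)$.

**Part (iii).** Put
$$\mu_1=\max\Big\{\mu,\frac{\gamma\ell}{q\mu}\Big\},\qquad\mu_2=\max\Big\{\mu,\frac{\gamma}{q\mu}\Big\}.$$
Both are at most $1$, because $q>n/8$. Call $v\in M$ *$s$-hidden* if $s=\mu$, or if the first round compares $v$ with no item of value at most $s$. The fixed top items have no value.

For $s>\mu$, the expected number of items of $M$ that are not $s$-hidden is at most $2q\mu s$. Let $X$ be the set of items of $M$ that are not $\mu_1$-hidden. With probability at least $1-18\gamma$, we have $|X|\le\ell/8$ and every item of $M$ is $\mu_2$-hidden.

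Fix items $u,v$ with random values that are not compared in round 1. Let $\mathcal Q_{uv}$ be the event that the null run compares them in round 2. We claim that
$$\Pr(\mathcal Q_{uv},\ u\in M\text{ is }\mu_2\text{-hidden},\ v\in M\text{ is }\mu_1\text{-hidden})\le\frac{\mu^2}{\mu_1\mu_2}\Pr(\mathcal Q_{uv}).$$
To see this, condition on all other values. If the event on the left is still possible, the first-round answers are the same for all $(x_u,x_v)\in[0,\mu_2]\times[0,\mu_1]$. Then $\mathcal Q_{uv}$ holds on this entire rectangle, whereas the event on the left is confined to $[0,\mu]^2$. This proves the claim.

Summing over ordered pairs, the expected number of such second-round queries is at most $2q\mu^2/(\mu_1\mu_2)$. The expected number of first-round queries inside $M$ is at most $q\mu^2$. If
$$q\mu^2\le\frac{\gamma m\ell}{100t^2}\qquad\text{and}\qquad\frac{q\mu^2}{\mu_1\mu_2}\le\frac{\gamma m\ell}{100t},$$
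then Markov's inequality makes $x$ good with probability at least $0.9$. Since $\mu=\Theta(m/n)$, a correct algorithm therefore has
$$q=\Omega\Big(\frac{n^2\ell}{m}\min\Big\{\frac1{t^2},\frac{\mu_1\mu_2}{t}\Big\}\Big).$$
We apply this three times.

1. With $\ell=C^2t$ and $m=4\ell$, we have $\mu_1=\Omega(n/q)$ and $\mu_2=\Omega(n/(qt))$. Hence $q=\Omega(\min\{n^2/t^2,\ n^{4/3}/t^{2/3}\})$.
2. With $\ell=\lfloor k/4\rfloor$ and $m=4\ell$, we have $\mu_1=\Omega(n/q)$ and $\mu_2=\Omega(k/n)$. Hence $q=\Omega(\min\{n^2/t^2,\ n\sqrt{k/t}\})$.
3. With $\ell=\lfloor k/4\rfloor$ and $m=\max\{4\ell,n/(2\sqrt t)\}$, we use $\mu_1\mu_2\ge\mu^2$. Hence $q=\Omega(\min\{n^2/t^2,\ nk/t^{3/2}\})$.

Together with $q>n/8$, these give $q=\Omega(Q_2)$. ∎

## C Analysis of the Building Blocks

Regard the whole table $D$ as drawn in advance, independently of the trials' random sets. Define the following events.

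- $E_1$: $|D(i,j)-\Delta(i,j)|\le1$ for all $i,j$.
- $E_2$: every node $M$ has depth less than $L$ and is $|M|$-visible.
- $E_3$: for every node $M$, the set $F$ meets each of the following sets that has at least $t$ items:
  - the intersection of $M$, $M\setminus M^+$ or $M\setminus M^-$ with an interval of $\succ$;
  - the set $\{i\in R_M:D(b',i)>D(b,i)+2\}$, for any items $b,b'$.
- $E_4$: for every node $M$ with $|M|>32L^2k$, the pool $R_M$ contains at least $k$ of the best $\lceil|M|/(4L)\rceil$ items of $M$.
- $E_5$: for every node $M$, each of $|M\cap F|$, $|M\cap B_m|$ and $|M\cap F\cap B_m|$ is at most $L$ plus twice its expectation given the tree. Here $m$ ranges over $h/4$, $n/\sqrt t$ and the positive multiples of $1/4$ up to $n$.

**Lemma 4.** *The intersection of $E_1,\dots,E_5$ is overwhelmingly likely.*

*Proof.* For $E_1$, apply (3) and a union bound. Fix a table satisfying $E_1$. Then $M^+$ lies above the pivot of $M$, and $M^-$ lies below it.

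Given the sequences of smaller depth, the pivot is uniform in $M$. So with probability at least $1/2$, both children have at most $3|M|/4$ items. By (3), a given item survives to depth $L$ with probability $e^{-\Omega(L)}$. Also, the first $\lceil Ln/|M|\rceil$ terms of the relevant sequence miss $M$ with probability at most $e^{-L}$. Since ancestors are larger than their descendants, this gives $E_2$.

Given the tree and the labels, $E_3$ concerns at most $4n^3$ fixed sets. Each is missed with probability at most $e^{-L}$. Finally, $E_4$ and $E_5$ follow from (3) given the tree, as the count in $E_4$ has mean at least $8Lk$. ∎

*Proof of Lemma 2.* For each scale $m=h,2h,4h,\ldots$ not exceeding $n$, draw a fresh set $Z_m$ containing each item independently with probability $p_m=\min\{1,L^3m/h^2\}$. Probe $A_h\times A_h$ and every $A_m\times Z_m$. By (3), it is overwhelmingly likely that this takes $\tilde O(n^2/h^2)$ probes.

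Fix a tree satisfying $E_2$. For an $h$-visible node $M$, let $m$ be the largest scale at which it is $m$-visible. The algorithm knows $m$, and $E_2$ gives $|M|<2m$.

For $X=M$ and $X=M\setminus M^-$, estimate $|X|$ by $|X\cap Z_m|/p_m$. The estimate is exact if $p_m=1$. Otherwise, by (3), its error exceeds $s=h/(8L)$ with probability at most $2\exp(-p_ms^2/(5m))=2e^{-L/320}$.

The number $|H(M)|$ is a sum of fewer than $L$ terms $|N\setminus N^-|$, over ancestors $N$ of $M$. We therefore obtain estimates $\hat m_M$ of $|M|$ and $\hat o_M$ of $|H(M)|$, both with error at most $h/8$. List $M$ if
$$\hat m_M\ge h/2\qquad\text{and}\qquad\hat o_M-h\le k\le\hat o_M+\hat m_M+h.$$

Every active node with at least $h$ items is listed. A listed node has at least $3h/8$ items, so $\hat m_M$ is within a factor 2 of $|M|$. Moreover, its interval $[\,|H(M)|,\ |H(M)|+|M|\,]$ comes within $2h$ of $k$. Intervals of nodes at the same depth have disjoint interiors, so $O(1)$ nodes are listed at each depth. ∎

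Assume $E_1,\dots,E_5$ and the conclusions of Lemma 2 from now on. For a node $M$ with pivot $a$, monotonicity (1) gives
$$\Delta(j,i)\le\Delta(j,a)\le2\qquad\text{for all }j\in M\setminus M^+\text{ and }i\succeq a.\tag{4}$$
This covers every $i\in M^+$. The mirror statement holds for $M^-$.

**Lemma 5.** *If $S'$ is a solution of an active node $M$, then $\mathrm{err}(H(M)\cup S')<t$.*

*Proof.* We show by induction on depth that, for any $S'\subseteq M$, every violation of $H(M)\cup S'$ has both ends in $M$. This is trivial at the root.

If $S'\subseteq M^+$, the hypothesis for $M$ puts both ends in $M$. The insider lies in $M^+$, so (4) forces the outsider into $M^+$. If $S'\subseteq M^-$, apply the hypothesis to $(M\setminus M^-)\cup S'$ and use the mirror of (4). Lemma 1 completes the proof. ∎

**Lemma 6.** *SORT$(M)$ returns a solution of $M$.*

*Proof.* If $D(f,i)>D(f,j)+2$, then $\Delta(f,i)>\Delta(f,j)$, and so $j\succ i$. The required ordering therefore exists.

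Suppose the output has a $t$-block inside $M$. Let $j$ and $j'$ be the best and worst outsiders of the block, and let $i$ be one of its insiders. By $E_3$, some $f\in F\cap M$ satisfies $j\succeq f\succeq j'$. Then $D(f,i)\ge7$ and $D(f,j)\le1$. So $j$ precedes $i$, a contradiction. ∎

**Lemma 7.** *Any output of FILL$(M)$ is a solution of $M$. FILL does not give up if the rank $r$ of the pivot within $M$, counted from the best item, is at least $|M|/(4L)$.*

*Proof.* If $J\ne\emptyset$, let $b^*$ be its best item. By (1) and $E_1$, it qualifies as a proxy, so a proxy exists.

Suppose the output of step 2 has a $t$-block inside $M$, with set of insiders $I$. The outsiders lie in $M\setminus M^+$. By $E_3$, the set $J$ is nonempty and $b^*$ is at least as good as the worst of these outsiders. Hence $D(b^*,i)\ge7$ for all $i\in I$.

By (4), $I$ is disjoint from $M^+$, so all its items were accepted. This is impossible in the direct version. In the proxy version it gives
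$$I\subseteq\{i\in R_M:D(b^*,i)>D(b,i)+2\}.$$
By $E_3$, the set on the right contains an item of $F\cap R_M\subseteq G$. This contradicts the choice of $b$. The mirror attempt is symmetric.

For the second claim, (2) shows that neither $M^+$ nor $M^-$ exceeds its target size. By (4), every pool item at or above the pivot is accepted. If $|M|>32L^2k$, then $E_4$ supplies $k\ge k_M$ such items.

Otherwise $R_M=M$, and step 2 succeeds if $r\ge k_M$. If $r<k_M$, the mirror attempt accepts all $|M|-r+1$ items at or below the pivot, and so it succeeds. ∎

**Success probability.** Fix any table satisfying $E_1$, without conditioning on the other events. There is at most one active node at each depth, and its pivot is uniform given the earlier sequences. So with probability at least $3/4$, every active node of depth less than $L$ has pivot rank at least $|M|/(4L)$.

The trials are independent given the table. Hence some trial has this property with probability at least $1-\delta/2$. For large $C_0$, all the overwhelmingly likely events hold in all trials with probability at least $1-\delta/2$.

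By Lemmas 5–7, it remains to check that each algorithm has made the probes it uses, and to count them. The counts use $E_5$, and each probe costs $\tilde O(\epsilon^{-2})$ comparisons.

## D Proofs of Theorem 2 and Corollary 1

The 1-round algorithm makes at most $n|F|=\tilde O(n^2/t)$ probes. We turn to two rounds.

**Correctness of Schedule I.** The probes $A_t\times F$ reveal $J$ and its mirror for every listed node. The probes $F\times F$ then determine the proxies. After round 2, $M[t]$ is known. If it has fewer than $t$ items, it contains no $t$-block. Otherwise it is the last active node and is listed, so all probes of FILL have been made.

**Correctness of Schedule II.** Here $t\le h\le g\le n$. By $E_2$, the probes $A_g\times[n]$ reveal $V$ and $H(V)$. In Case 1 they also reveal $V^\pm$.

*Case 1.* The node $V$ is the last active node. If $|V|\ge n/\sqrt t$, then $R_V\subseteq B_{n/\sqrt t}$, so the stated $G$ is admissible. The direct version needs no earlier probes.

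*Case 2.* The node $M=M[h]$ lies in the subtree rooted at $V$, and the probes (a) reveal it. The intersections with $F$ needed to specify (b) and (c) are known from $A_h\times F$.

If $|M|<h$, then $M$ is a child of a listed node and $|F\cap M|\le2Lh/t+L\le3Lh/t$. So (c) includes the probes of SORT. Otherwise $M$ is the last active node and is listed. Since $R_M\subseteq V\cap B_{\hat m_M/2}$, the probes (b) include those of direct FILL.

**Rounds and Query Complexity.** Schedule I makes $\tilde O(n+n^2/t^2)$ probes. Note that
$$n^2/g=\max\{n^{4/3}/t^{2/3},\ n\sqrt{k/t}\}\ge n.$$
If $g<t^2$, then $n+n^2/t^2\le2n^2/g$. So Schedule I costs $\tilde O(Q_2)$ whenever it is used.

In Schedule II we have $g\ge t^2$, and hence $n^2/h^2\le n^2/g$. Round 1 therefore makes $\tilde O(n^2/g+nk/t^{3/2})$ probes.

In Case 1, proxy FILL makes at most $2n$ further probes. Direct FILL makes at most $|F\cap V|\,|R_V|=\tilde O(nk/t^{3/2}+k)$.

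In Case 2, part (a) costs $\tilde O(n)$. A node in (b) has $h/4\le|M|<g$, and contributes
$$\tilde O\Big(\frac{|M|}{t}\cdot\frac{gk}{|M|}\Big)=\tilde O(gk/t).$$
A node in (c) contributes $\tilde O(hg/t)=\tilde O(g^2/t^2)$. There are $O(L)$ nodes in (b) and (c). Since $gk/t\le n\sqrt{k/t}$ and $g^2/t^2\le n^{4/3}/t^{2/3}$, the total is $\tilde O(Q_2)$. ∎

*Proof of Corollary 1.* In this model, every item of $M$ other than the pivot lies in $M^+$ or $M^-$. By (2), the last active node is solved by taking $M^+$ and, if necessary, the pivot. So FILL is not needed.

If $t\le\sqrt n$, run Schedule II with $g=(nt)^{2/3}\in[t^2,n]$, omitting the probes used only by FILL. This costs $\tilde O(n^2/g+g^2/t^2)=\tilde O(n^{4/3}/t^{2/3})$. If $t>\sqrt n$, Schedule I costs $\tilde O(n)$.

The linear lower bound in Appendix B already uses a total order. For the other term, assume $t\le\sqrt n$, so that $n^{4/3}/t^{2/3}\le n^2/t^2$. Take $\ell=C^2t$ and $m=4\ell$. If $q$ is below a small constant times $n^{4/3}/t^{2/3}$, the proof of part (iii) shows that $x$ is good with probability at least $0.9$.

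Goodness depends only on $M$ and the values outside $M$. Condition on these, and run the algorithm on the total order given by $x$, without ties. For small $\gamma$, (G2) allows no first-round query inside $M$, so the queries are those of the null run. By (G3), at most $\ell/4$ items take part in a query inside $M$. The values of the other items of $M$ are independent and uniform on $[0,\mu]$, even given the transcript.

If $\mathrm{err}(S)<t$, then $S$ contains at least $\ell/2$ of these other items. Except with probability $e^{-\Omega(\ell)}$, at least $\ell/8\ge t$ of them have value above $\mu/2$, while at least $\ell$ items of $M$ have value below $\mu/2$. Then $S$ contains $t$ items outside the top $k$, a contradiction. ∎

## E Proof of Theorem 3

**Correctness.** For listed $M$ we have $\hat m_M\ge h/2$. Hence $G_M\subseteq F\cap B_{h/4}$, and round 1 determines $G_M$. Since $\hat m_M/2\le|M|$, we also have $G_M\supseteq F\cap R_M$.

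After round 2, $M[h]$ is known. If it has at least $h$ items, it is the last active node and is listed, so its proxies can be chosen. In either case one more round completes SORT or FILL.

**Rounds and Query Complexity.** Round 1 makes
$$\tilde O\Big(\frac{n^2}{h^2}+\frac nh\cdot\frac{nk}{ht}\Big)=\tilde O(n)$$
probes. Since $G_M\subseteq M\cap F\cap B_{|M|/4}$, we have $|G_M|=\tilde O(k/t)$. Round 2 therefore makes $\tilde O(n+(n/t)(k/t))$ probes. Round 3 makes $\tilde O(h^2/t+h)$ probes for SORT, or at most $2n$ for FILL. As $h^2/t=nk/t^2$ and $h\le n$, the total is $\tilde O(n+nk/t^2)$. ∎

## F Proof of Theorem 4

**Distribution over instances.** Make each item *strong* with probability $k/(4n)$ and each pair *live* with probability $1/k$, all independently. In a live pair with exactly one strong item, that item wins with probability $1/2+\epsilon$. All other pairs have probability $1/2$.

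Rank the strong items first. For $h\succ i\succ j$, at least one of $P_{hi}$ and $P_{ij}$ equals $1/2$, so MST holds.

Strengthen the oracle so that a query reveals whether the pair is live and, if it is, which of its items are strong. Consider a deterministic algorithm that makes at most $nk/1000$ queries and outputs $S$.

With probability at least $0.98$, it finds at most $n/16$ live pairs, and so learns the status of at most $n/8$ items. At most $n/8$ items take part in more than $k/4$ queries. This leaves at least $n/4$ items outside $S$ that have unrevealed status and take part in at most $k/4$ queries.

Given the transcript, these items are independently strong with probability $k/(4n)$. By (3), except with probability $e^{-\Omega(k)}$, at least $k/32$ of them are strong and at most $k/2$ items are strong overall. In particular, $S$ has at least $k/2$ items that are not strong.

Condition on the transcript and on the set of strong items. The unqueried pairs are still independently live. Process $\lceil k/32\rceil$ of the strong outsiders found above, one at a time. Try to match each, through an unqueried live pair, to an unmatched item of $S$ that is not strong.

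Each step has at least $k/2-k/4-k/32\ge k/8$ available pairs. It therefore succeeds with conditional probability at least $1-e^{-1/8}>1/10$. Except with probability $e^{-\Omega(k)}$, we obtain at least $k/640$ disjoint violations.

For any optimal set $S^*$, the symmetric difference $S\triangle S^*$ must meet each of these violations. Hence $\mathrm{err}(S)\ge k/1280$. For small $c$ this is at least $t$, and $k\ge1/c$ is large, so the algorithm fails with probability greater than $1/3$. ∎
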